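\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{Identifiability of observation functions in state-space models\\ by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An, Kevrekidis, Lu and Maggioni showed that first-order moments identify the observation function of a known diffusion within the $L^2$ closure of a reproducing kernel Hilbert space (RKHS). Their argument passes through a compact integral operator and Mercer's theorem on a non-compact domain. We give a proof that uses no spectral theory. In discrete time it is one paragraph of linear algebra, which covers all three loss functionals and arbitrary data. In continuous time, the moment map is the adjoint of an operator whose range is the RKHS, so the minimizer is an orthogonal projection. The kernels need not be continuous or square integrable. Two Gaussian examples show how the assertions about the It\^o loss must be read.
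\end{abstract}

\section{Introduction}

Let $(X_t)$ and $(Y_t)$ be real-valued processes on $[0,T]$ governed by
\begin{align}
&\text{State model:} & dX_t&=a(X_t)\,dt+b(X_t)\,dB_t, \label{eq:SM}\\
&\text{Observation model:} & Y_t&=f_*(X_t), \label{eq:OM}
\end{align}
where $B$ is a Brownian motion. The coefficients and the law of $X_0$ are known. The function $f_*$, which may be non-invertible, is to be recovered from observations of $Y$ alone.

An, Kevrekidis, Lu and Maggioni \cite{AKLM} estimate $f_*$ by matching moments. Their main theorem \cite[Theorem 3.3]{AKLM} concerns three quadratic losses: one for the means, one for the It\^o moments, and their sum. It asserts that each loss has exactly one minimizer in the $L^2$ closure of an explicit RKHS, and that the minimizer is $f_*$ when $f_*$ lies in this closure. The theorem is stated for discrete-time data and also lists the kernels for continuous time.

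Our aim is a direct proof. In discrete time the moments of $f$ are finitely many inner products $\langle f,g_s\rangle$, and every $h$ in the RKHS is a combination $\sum_s c_sg_s$ of the same functions. Hence
\[
\|h\|^2=\sum_s c_s\langle h,g_s\rangle ,
\]
and $h$ vanishes as soon as its moments do. In continuous time, Fubini's theorem takes the place of this identity. The argument has the following features:
\begin{itemize}
\item it uses no compactness, eigenfunctions, operator square roots or Mercer expansions;
\item it treats the three losses together, and gives existence as well as uniqueness when $f_*$ is outside the space;
\item it needs neither smoothness of the densities nor square integrability of the kernels. The latter is checked in \cite{AKLM} only for the first kernel, and in continuous time it is left open unless the state has compact support \cite[Remark 3.5]{AKLM}.
\end{itemize}
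For the It\^o loss, the literal wording in \cite{AKLM} needs the interpretation that the proof given there adopts. We spell this out in Section~\ref{sec:loss}, and show in Section~\ref{sec:non} that the assertions are false without it.

The proof in \cite{AKLM} identifies the RKHS with the range of the square root of a compact operator, by Sun's version of Mercer's theorem \cite{Sun}. Related identifiability results use the same spectral description; see \cite{LLA}, \cite[Lemmas 2.2--2.3]{LFL} and \cite[Lemma 2.4]{LL}. The closest to our discrete argument is the work of Li and Lu on convolution kernels \cite[Theorem 2.5 and Remark 2.6]{LL}. They obtain a finite-dimensional representation and uniqueness, but derive both from the spectral description of the RKHS inner product.

The tools we use in its place are classical. Solving a problem with finitely many linear measurements in the span of their representers is the method of Backus and Gilbert \cite{BG} and of Bertero, De Mol and Pike \cite{BDP}. For an RKHS as the range of an integral transform, see Saitoh \cite{Saitoh}. For the closed graph argument and the duality with $L^2$, see \cite[Propositions 1 and 5]{CDT} and \cite[Chapter 4]{SC}. Our contribution is to show that these ideas alone prove the theorem, and we include proofs of what we take from them.

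Section~\ref{sec:loss} writes the three losses in a common form. Section~\ref{sec:id} contains the theorem, its proof and the examples, and Section~\ref{sec:end} concludes.

\section{Loss functionals based on first-order moments}\label{sec:loss}

\subsection{Loss functionals and kernels}

For observations at times $0=t_0<\dots<t_L=T$, let $\mu=\frac1L\sum_{l=1}^L\delta_{t_l}$. For continuous observations, let $\mu(dt)=dt/T$ on $(0,T)$. Write $p_t$ for the density of $X_t$, and set
\[
\rho(x)=\int p_t(x)\,\mu(dt),\qquad \cL f=af'+\tfrac12b^2f''.
\]
Under Assumption~\ref{ass} below, $X_t$ has a strictly positive density for every $t>0$ \cite[Section 4.11]{IM}, so we may divide by $\rho$. Given data $y_t,z_t$ and a weight $w>0$, the losses and kernels, with the subscripts used in \cite{AKLM}, are
\begin{align}
\cE_1(f)&=\int\Big|\int fp_t\,dx-y_t\Big|^2\mu(dt), &
K_1(x,x')&=\int\frac{p_t(x)\,p_t(x')}{\rho(x)\rho(x')}\,\mu(dt),\label{eq:E1}\\
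\cE_4(f)&=w\int\Big|\int f\cL^*p_t\,dx-z_t\Big|^2\mu(dt), &
K_4(x,x')&=\int\frac{\cL^*p_t(x)\,\cL^*p_t(x')}{\rho(x)\rho(x')}\,\mu(dt).\label{eq:E4}
\end{align}
As in \cite{AKLM}, a statement about one of these kernels presupposes that its formula defines a function. Thus the kernel is finite on the diagonal, after a null set is removed from $\R$ if necessary. In \eqref{eq:E4}, $\cL^*p_t(x)$ is a measurable function, locally integrable in $x$, with
\[
\int f\cL^*p_t\,dx=\E[\cL f(X_t)]\qquad\text{for } f\in C_c^\infty(\R).
\]
The left side gives the meaning of the It\^o moment for non-smooth $f$.

In continuous time the data are $y_t=\E[Y_t]$ and its weak derivative $z_t=\frac{d}{dt}\E[Y_t]$. In discrete time we allow arbitrary real data, and call them \emph{exact} if they are the moments of $f_*$, that is, $y_t=\E[Y_t]$ and $z_t=\int f_*\cL^*p_t\,dx$. The discrete It\^o loss of \cite[Remark 2.1]{AKLM} corresponds to
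\begin{equation}\label{eq:diff}
w=(\Delta t)^2,\qquad z_{t_l}=\E[Y_{t_l}-Y_{t_{l-1}}]/\Delta t .
\end{equation}
On two points we follow the proof in \cite{AKLM} rather than that remark. First, the remark evaluates the generator at $t_{l-1}$, while the kernel and the proof use $t_l$. Second, the proof concludes that the minimizer is $f_*$ by treating \eqref{eq:diff} as exact. We use exactness for that conclusion only.

\subsection{A common form}

The three cases of the theorem are
\[
\text{(a) } (\cE,K)=(\cE_1,K_1),\qquad
\text{(b) } (\cE,K)=(\cE_4,K_4),\qquad
\text{(c) } (\cE,K)=(\cE_1+\cE_4,\,K_1+K_4).
\]
We index the moments by a finite measure space $(\Omega,\nu)$. In (a) and (b) it is the set of times with the measure $\mu$, and we put $(q_t,u_t)=(p_t,y_t)$ and $(q_t,u_t)=(\cL^*p_t,z_t)$, respectively. In (c) it is the disjoint union of these two spaces. Set
\[
g_s=q_s/\rho,\qquad Af(s)=\int fq_s\,dx=\int fg_s\,\rho\,dx\qquad(s\in\Omega).
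\]
In every case,
\begin{equation}\label{eq:common}
K(x,x')=\int_\Omega g_s(x)g_s(x')\,\nu(ds),\qquad \cE(f)=\|Af-u\|_w^2,
\end{equation}
where $\|\cdot\|_w$ is the norm of $L^2(\nu)$ with the It\^o part of $\nu$ multiplied by $w$.

Let $\cH_K$ be the RKHS of $K$. This is the unique Hilbert space of functions that contains all sections $K(x,\cdot)$ and satisfies $\langle h,K(x,\cdot)\rangle=h(x)$. The sections span a dense subspace of it. Define
\[
H=\text{the closure of }\cH_K\cap L^2(\rho)\text{ in }L^2(\rho).
\]
The theorem in \cite{AKLM} speaks of the $L^2(\rho)$ closure of $\cH_K$ itself. That closure is defined exactly when $\cH_K\subset L^2(\rho)$, and it then equals $H$. Under this inclusion, Lemma~\ref{lem} shows that $A$ has a unique continuous extension to $L^2(\rho)$, which defines $\cE$ on all of $H$. In discrete time we do not need the inclusion: we set $\cE(f)=+\infty$ if one of the integrals $Af(s)$ fails to converge absolutely.

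\section{Identifiability}\label{sec:id}

We use the notion of identifiability and the hypotheses of \cite{AKLM}.

\begin{definition}[Identifiability]
A loss $\cE$ \emph{identifies} $f_*$ on a space $H$ if the set of minimizers of $\cE$ over $H$ is $\{f_*\}$.
\end{definition}

\subsection{Identifiability by the quadratic losses}

\begin{assumption}\label{ass}
The coefficients $a,b$ are globally Lipschitz, $\inf_x b(x)>0$, and $\sup_{t\le T}\E[f_*(X_t)^2]<\infty$.
\end{assumption}

In particular, $f_*\in L^2(\rho)$.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, the following hold in each of the cases {\rm(a)}, {\rm(b)} and {\rm(c)}.
\begin{itemize}
\item[\rm(i)] In discrete time, $\cE$ has exactly one minimizer in $H$, whatever the data. If the data are exact and $f_*\in H$, this minimizer is $f_*$.
\item[\rm(ii)] In continuous time, suppose that the $L^2(\rho)$ closure of $\cH_K$ is defined, that is, $\cH_K\subset L^2(\rho)$. This always holds in case {\rm(a)}. Then $\cE$ has exactly one minimizer in $H$, namely the orthogonal projection of $f_*$ onto $H$. If $f_*\in H$, this minimizer is $f_*$.
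\end{itemize}
\end{theorem}

Part (i) needs no preparation. For part (ii) we first write the moment map as an adjoint.

\begin{lemma}\label{lem}
For $c\in L^2(\nu)$, let $Sc(x)=\int_\Omega c(s)g_s(x)\,\nu(ds)$. The range of $S$ is $\cH_K$, and in case {\rm(a)} it lies in $L^2(\rho)$. Whenever it lies in $L^2(\rho)$, the operator $S:L^2(\nu)\to L^2(\rho)$ is bounded, and each $f\in L^2(\rho)$ satisfies $S^*f(s)=Af(s)$ for almost every $s$ such that $\int|fq_s|\,dx<\infty$.
\end{lemma}

\begin{proof}
Put $\gamma_x(s)=g_s(x)$, so that $Sc(x)=\langle c,\gamma_x\rangle_{L^2(\nu)}$. The null space of $S$ is the orthogonal complement of $M=\overline{\operatorname{span}}\{\gamma_x\}$. Thus $S$ carries the inner product of $M$ to the range of $S$. For this inner product, $K(x,\cdot)=S\gamma_x$ satisfies $\langle Sc,S\gamma_x\rangle=Sc(x)$, so the range is $\cH_K$.

In case (a), Cauchy--Schwarz gives $|Sc(x)|^2\rho(x)\le\int c(t)^2p_t(x)\,\mu(dt)$. Integration in $x$ yields $\|Sc\|_{L^2(\rho)}\le\|c\|_{L^2(\mu)}$.

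Now suppose that the range lies in $L^2(\rho)$. If $c_n\to c$, then $Sc_n\to Sc$ pointwise, so $S$ has a closed graph and is bounded. Let $\Omega_n=\{s:\int|fq_s|\,dx\le n\}$. For bounded $c$ vanishing off $\Omega_n$, Fubini's theorem gives
\[
\langle S^*f,c\rangle_{L^2(\nu)}=\int f(x)\int_\Omega c(s)q_s(x)\,\nu(ds)\,dx=\int_\Omega c(s)Af(s)\,\nu(ds).
\]
Hence $S^*f=Af$ almost everywhere on each $\Omega_n$.
\end{proof}

Since $C_c^\infty(\R)$ is dense in $L^2(\rho)$, the operator $S^*$ is the unique continuous extension of $A$.

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) Here $\Omega$ is finite. By \eqref{eq:common}, every section $K(x,\cdot)$ is a linear combination of the $g_s$. Finite-dimensional subspaces are closed, so the same holds for every element of $\cH_K$ and of $H$. Let $D$ be the linear subspace of $H$ on which all the integrals $Af(s)$ converge absolutely; off $D$ the loss is infinite. For $h=\sum_sc_sg_s\in D$,
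\[
\int h^2\rho\,dx=\sum_sc_s\,Ah(s),
\]
so $A$ is injective on $D$. The subspace $A(D)$ of the Euclidean space $(\R^\Omega,\|\cdot\|_w)$ has exactly one point nearest to $u$. Its preimage in $D$ is therefore the only minimizer of $\cE$ in $H$. If the data are exact and $f_*\in H$, then $\cE(f_*)=0$, so the minimizer is $f_*$.

\smallskip
(ii) We first check that $u=S^*f_*$. For the means this is Lemma~\ref{lem}. For the It\^o moments, let $m_f(t)=\E[f(X_t)]$ and let $n_f$ be the It\^o part of $S^*f$. It\^o's formula gives $m_f'=n_f$ for $f\in C_c^\infty(\R)$. By the lemma, $f\mapsto m_f$ and $f\mapsto n_f$ are continuous from $L^2(\rho)$ to $L^2(0,T)$. The identity therefore holds weakly for all $f\in L^2(\rho)$, and $z=n_{f_*}$.

It follows that $\cE(f)=\|S^*(f-f_*)\|_w^2$. This vanishes if and only if $f-f_*$ is orthogonal to the range of $S$, whose closure is $H$. Exactly one $f\in H$ has this property, namely the orthogonal projection of $f_*$.
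\end{proof}

\begin{remark}[The spaces in discrete time]\label{rmk:span}
By Lemma~\ref{lem}, $\cH_K=\operatorname{span}\{g_s\}$. If this space lies in $L^2(\rho)$, then $D=H=\cH_K$. In case (a), for instance, $H$ is the span of the $L$ bounded functions $p_{t_l}/\rho$.
\end{remark}

\begin{remark}[Other data and other times]
Existence and uniqueness in (i) cover the difference quotients \eqref{eq:diff}, empirical means and noisy data. The proof uses no special property of the functions $q_s$. It therefore applies equally when $\cE_4$ and $K_4$ are both formed at the times $t_{l-1}$.
\end{remark}

\subsection{Non-identifiability due to discretization and a deterministic start}\label{sec:non}

The first example shows that the loss and the kernel must use the same times, and that recovery of $f_*$ requires exact data.

\begin{example}[Linear drift]
Take $a(x)=x$, $b=\sqrt2$, $X_0\sim\mathcal N(4,1)$, $L=1$ and $t_1=\log2$. Then $X_t\sim\mathcal N(4e^t,2e^{2t}-1)$, and $\rho$ is the density of $\mathcal N(8,7)$. Since $\cL^*p_t=\partial_tp_t$,
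\[
\frac{\cL^*p_{t_1}(x)}{\rho(x)}=\frac87(x-8)+\frac8{49}\big((x-8)^2-7\big)=\frac8{49}\,\phi(x),
\qquad \phi(x)=x^2-9x+1 .
\]
By Remark~\ref{rmk:span}, $H=\operatorname{span}\{\phi\}$ in case (b) and $H=\operatorname{span}\{1,\phi\}$ in case (c). With $\cL\phi=2x^2-9x+2$, we find
\[
\E[\phi(X_0)]=-18,\qquad \E[\phi(X_{t_1})]=0,\qquad \E[\cL\phi(X_0)]=0,\qquad \E[\cL\phi(X_{t_1})]=72 .
\]
If the loss evaluates the generator at $t_0$ while the kernel uses $t_1$, then $\cE_4$ and $\cE_1+\cE_4$ are constant in the direction $\phi$, and uniqueness fails. If both use $t_1$, with $f_*=\phi$ and the data \eqref{eq:diff}, then $z_{t_1}=18/\log2$. The unique minimizer is $\phi/(4\log2)$, which differs from $f_*$.
\end{example}

The second example shows that the inclusion $\cH_K\subset L^2(\rho)$, implicit in the statement in \cite{AKLM}, cannot be removed from part (ii).

\begin{example}[Brownian motion]
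Let $X_t=B_t$ with $X_0=0$, and consider case (b) in continuous time. For $x\ne0$ we have $p_t(x)\to0$ as $t\to0$. With $c(t)=T-t$, integration by parts gives
\[
Sc(x)=\frac1{T\rho(x)}\int_0^T(T-t)\,\partial_tp_t(x)\,dt=\frac1{T\rho(x)}\int_0^Tp_t(x)\,dt=1 .
\]
So the constants belong to $H$. Adding a constant to $f$ does not change $\cE_4(f)$, because $\int\cL^*p_t\,dx=0$. Hence $\cE_4$ has no unique minimizer in $H$. By Theorem~\ref{thm}, $\cH_{K_4}$ is not contained in $L^2(\rho)$ for this process.
\end{example}

\section{Discussion and conclusion}\label{sec:end}

The identifiability theorem of \cite{AKLM} rests on one fact: the functions that represent the moments also generate the RKHS. The moments are therefore injective on its closure, and the minimizer is found by orthogonal projection. The spectrum of the kernel's integral operator remains relevant to stability, regularization and convergence rates, but identifiability does not depend on it.

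\begin{thebibliography}{99}\small

\bibitem{AKLM} Q.~An, Y.~Kevrekidis, F.~Lu and M.~Maggioni. Unsupervised learning of observation functions in state-space models by nonparametric moment methods. arXiv:2207.05242, 2022. Published in \emph{Foundations of Data Science}, doi:10.3934/fods.2023002. Numbering and wording refer to the arXiv text.

\bibitem{BG} G.~Backus and F.~Gilbert. The resolving power of gross Earth data. \emph{Geophys. J. R. Astron. Soc.}, 16:169--205, 1968.

\bibitem{BDP} M.~Bertero, C.~De Mol and E.~R.~Pike. Linear inverse problems with discrete data. I: General formulation and singular system analysis. \emph{Inverse Problems}, 1:301--330, 1985.

\bibitem{CDT} C.~Carmeli, E.~De Vito and A.~Toigo. Reproducing kernel Hilbert spaces and Mercer theorem. arXiv:math/0504071, 2005.

\bibitem{IM} K.~It\^o and H.~P.~McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.

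\bibitem{LFL} H.~Li, J.~Feng and F.~Lu. Scalable iterative data-adaptive RKHS regularization. arXiv:2401.00656, 2024.

\bibitem{LL} H.~Li and F.~Lu. Automatic reproducing kernel and regularization for learning convolution kernels. arXiv:2507.11944, 2025.

\bibitem{LLA} F.~Lu, Q.~Lang and Q.~An. Data adaptive RKHS Tikhonov regularization for learning kernels in operators. arXiv:2203.03791, 2022.

\bibitem{Saitoh} S.~Saitoh. \emph{Theory of Reproducing Kernels and Its Applications}. Longman, 1988.

\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{Sun} H.~Sun. Mercer theorem for RKHS on noncompact sets. \emph{J. Complexity}, 21:337--349, 2005.

\end{thebibliography}
\end{document}
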